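# Safe Forecast Horizons for Hidden Markov and Finite-Rank Laws

Claude

*Autonomous unpublished manuscript*

*Polynomial expansion at almost every date, with an exponent exponentially small in the rank*

Preprint
January 2027

## Abstract

I show that a bound on the number of hidden states suffices to certify conditional forecasts along a single trajectory. The class consists of all laws of Hankel rank at most $k$ on $q$ letters. It contains every $k$-state hidden Markov law, with no stationarity, mixing, positivity, or identifiability assumption. One likelihood rule keeps the probability of ever approving an inaccurate block forecast below a prescribed level. At each large date $t$, it approves a horizon of at least $t^c$ with probability at least $1-t^{-c}$, uniformly over the class, where $c=(21qk^2)^{-2k}$. The proof shows that all approximate likelihood maximizers agree about the future. An exponent of this kind is unavoidable for the finite-rank class, even when the observations are independent. For a fixed alphabet, the optimal horizon and abstention exponents are both $\exp(-k^{1+o(1)})$. For $q\ge k$ and small error levels, both are $q^{-\Theta(k)}$. Forecasts that need no certificate are accurate at most dates over nearly linear horizons, at every fixed rank.

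## 1 The question and its answer

A forecast can be accurate at most dates while its user cannot tell which dates those are. Mesawi (2026) formalizes the distinction. At each date, a certifier approves the forecast up to some horizon or abstains. Simultaneous safety limits the probability that any approval is inaccurate. That paper determines when safe horizons can expand in a designed countable family with known kernels, and leaves other history-dependent classes open. Lattimore et al. (2013) treat one-step approval for finite classes and name the parametric case as a further problem.

This paper treats hidden Markov laws and the larger class of finite-rank laws. The parameters are unknown and range over a continuum. The class contains arbitrarily rare states and arbitrarily slow transitions. The difficulty lies in the order of quantifiers. Each well-fitting law forecasts badly at few dates, but different well-fitting laws may forecast badly at different dates. A certifier must account for all of them at once.

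Theorem 3 shows that the rank bound alone permits safe horizons of polynomial length, outside a polynomially small fraction of dates. Theorem 4 shows that both exponents must decay nearly exponentially with the rank. A few additional dimensions can carry a signal that only an observer who knows the true law can detect. Nesting such signals multiplies their effects on the exponent. Exceptional dates are unavoidable already with two hidden states (Proposition 14).

The results are statistical. The onset dates are very large, and no efficient implementation is claimed. The converse concerns the full finite-rank class and does not determine the best exponent for its hidden Markov subclass. Section 6 discusses earlier work and the remaining questions.

## 2 The model class and its linear dimension

Fix an alphabet $\mathcal A$ with $q\ge2$ letters. Logarithms are natural unless marked. For a finite signed measure $\mu$ on $\mathcal A^{\mathbb N}$ and a word $w$, let $\mu(w)$ be the mass of the cylinder of $w$. Define the signed measure $S_w\mu$ by $(S_w\mu)(y)=\mu(wy)$, and put

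$$\|\mu\|_\ell=\sum_{|y|=\ell}|\mu(y)|,\qquad \|\mu\|=\sup_\ell\|\mu\|_\ell .$$

These seminorms increase with $\ell$, and $\sum_{|w|=n}\|S_w\mu\|_\ell=\|\mu\|_{n+\ell}$. The total-variation distance between the first $H$ letters of two laws is $d_H(P,Q)=\frac12\|P-Q\|_H$. When $P(w)>0$, the conditional future law is $P^w=S_wP/P(w)$. Write $P^t$ for this law at the observed record $X_{1:t}$.

The *rank* of $P$ is the dimension of $V(P)=\operatorname{span}\{S_wP:w\text{ a word}\}$, which is also the rank of the Hankel matrix $(P(wy))_{w,y}$. Let $\mathcal R_k$ be the class of laws of rank at most $k$. It is closed under conditioning. A hidden Markov law with $k$ states belongs to $\mathcal R_k$, because all its conditional futures are mixtures of $k$ fixed laws. The class also contains observable operator models (Jaeger, 2000) and hidden quantum Markov laws whose memory has dimension at most $\sqrt k$; see Fanizza et al. (2022).

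Put $D=qk^2$.

**Lemma 1.** *Let $\mathcal S\subseteq\mathcal R_k$ be nonempty and let $n\ge1$. There are $Q_1,\dots,Q_I\in\mathcal S$, with $2I\le(n+1)^D$, such that every $Q\in\mathcal S$ agrees on words of length at most $n$ with a combination $\sum_ic_iQ_i$ having $|c_i|\le2$.*

*Proof.* Choose a basis of $V(Q)$ consisting of $Q$ followed by measures of total mass zero. Let $M_a$ be the matrix of $S_a$, padded with zeros to size $k$. Total mass is the first coordinate, so

$$Q(w_1\cdots w_n)=(M_{w_n}\cdots M_{w_1})_{11}.$$

This is a homogeneous polynomial of degree $n$ in $D$ matrix entries, with coefficients depending only on the word. There are at most $(n+1)^{D-1}$ such monomials. The vectors $(Q(w))_{|w|=n}$, $Q\in\mathcal S$, therefore span a space of dimension $I\le(n+1)^{D-1}$. Among them, choose a basis whose absolute determinant is at least half the supremum. Cramer's rule gives $|c_i|\le2$. Summation extends the identity to shorter words. □

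In particular, $\sum_{|w|=n}\sup_{Q\in\mathcal R_k}Q(w)\le(n+1)^D$, so

$$\mathbb E_P\sup_{Q\in\mathcal R_k}Z_n(Q)\le(n+1)^D,\qquad Z_n(Q)=\frac{Q(X_{1:n})}{P(X_{1:n})}.\tag{1}$$

Suprema of this kind are functions of finitely many letters, so they raise no measurability issue.

The same bound gives a benchmark for uncertified forecasts. Let $R$ be the law on words of length $2n$ proportional to $\sup_QQ(w)$, as in Shtarkov (1987). The relative entropy of any $P\in\mathcal R_k$ from $R$ is at most $D\log(2n+1)$. The chain rule and Pinsker's inequality give, for $H\le n$,

$$\frac1n\sum_{t=1}^nP\{d_H(P^t,R^t)>\tau\}\le\frac{HD\log(2n+1)}{2\tau^2n}.\tag{2}$$

Accuracy at most dates is therefore possible for every horizon $H=o(n/\log n)$.

## 3 The safe-horizon exponent

**Definition 2 (Safe procedure).** At each date $t\ge1$, a procedure announces a law $R_t$ for the future and a horizon $H_t\in\{0,1,2,\dots\}$. Both are determined by $X_{1:t}$ and an independent random seed. Horizon zero means abstention. Given $0<\tau,\alpha<1$, the procedure is *safe* on a class if every $P$ in that class satisfies

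$$P\{d_{H_t}(P^t,R_t)\le\tau\text{ for every }t\ge1\}\ge1-\alpha .$$

This is the simultaneous requirement of Mesawi (2026), with the forecasts allowed to be part of the procedure. The positive result also covers supplied forecasts.

**Theorem 3 (Safe expansion).** *Put $c=(21qk^2)^{-2k}$. There are a date $t_0=t_0(k,q,\tau,\alpha)$ and a deterministic procedure, safe on $\mathcal R_k$, such that*

$$P\{H_t<t^c\}\le t^{-c}\qquad\text{for every }P\in\mathcal R_k\text{ and }t\ge t_0.\tag{3}$$

*Moreover, any supplied forecasts $(R_t)$ have a safe choice of horizons with the following property. For every $P\in\mathcal R_k$ and $t\ge t_0$, with probability at least $1-t^{-c}$,*

$$H_t\ge h\quad\text{for every }h\le\lceil t^c\rceil\text{ with }d_h(P^t,R_t)\le\tau-t^{-c}.\tag{4}$$

By (3), the expected number of dates $t\le n$ with $H_t<t^c$ is $O(n^{1-c})$, uniformly in $P$. For each $c'<c$, the series $\sum_tt^{c'-1}\mathbf 1\{H_t<t^c\}$ has finite mean. Kronecker's lemma makes that number $o(n^{1-c'})$ almost surely.

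For the converse, put $r=\lfloor q/2\rfloor$. Identify $2r$ letters with pairs $(x,z)\in\{-1,1\}\times\{1,\dots,r\}$, called a *sign* and a *mark*. Under $P_0$, the observations are independent and uniform on these letters. For $q=2$, they are fair bits. Let $\Gamma_b$ be a sum of $b$ independent standard exponential variables, and put $p_b=\Pr\{b/2\le\Gamma_b\le2b\}$.

**Theorem 4 (Rank obstruction).** *There is an absolute constant $a>0$ with the following property. Let $\tau<1/4$, and let $m,b\ge1$ be integers with $4mb+4\le k$. Put*

$$\beta=3(1+aq)^{-m},\qquad \alpha'=\alpha(1+e\,p_b^{-m}),$$

*and suppose $\beta<1$ and $\alpha'<1$. Every procedure that is safe on the stationary ergodic members of $\mathcal R_k$ satisfies*

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP_0\{H_t\ge t^\beta\}\le\alpha',\tag{5}$$

$$\sum_{t=1}^nP_0\{H_t=0\}\ge n^{1-\beta}\qquad\text{for all sufficiently large }n.\tag{6}$$

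Define the *horizon exponent* as the supremum of those $s$ for which some safe procedure has $P\{H_t\ge t^s\}\to1$ under every $P\in\mathcal R_k$. Define the *abstention exponent* in the same way, with the requirement $\sum_{t\le n}P\{H_t=0\}=O(n^{1-s})$.

**Corollary 5.** *Let $\tau<1/4$ and let $k$ be sufficiently large.*

*(a) If $\alpha<1/4$, both exponents lie between $(21qk^2)^{-2k}$ and $\exp\{-k/(C\log k)\}$, for an absolute constant $C$. For fixed $q$, both equal $\exp(-k^{1+o(1)})$.*

*(b) If $\alpha\le e^{-k}$ and $q\ge k$, both exponents lie between $q^{-8k}$ and $q^{-k/9}$.*

*Proof.* Theorem 3 gives the lower bounds. Theorem 4 bounds both exponents by $\beta$ whenever it applies.

For (a), take $b=\lceil6\log(40k)\rceil$ and $m=\lfloor(k-4)/(4b)\rfloor$. Chernoff's bound gives $p_b\ge1-2e^{-b/6}$. Hence $p_b^m\ge0.95$ and $\alpha'<4\alpha<1$.

For (b), take $b=1$ and $m=\lfloor k/4\rfloor-1$. Since $p_1>1/e$, we have $\alpha'\le e^{-k}(1+e^{k/4})<1$. For large $k$, also $1+aq\ge\sqrt q$, so $\beta\le3q^{1-k/8}\le q^{-k/9}$. □

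## 4 Sufficiency: well-fitting laws share one forecast

Theorem 3 follows from a statement about the likelihood alone.

**Theorem 6 (Agreement of approximate maximizers).** *With $c$ as in Theorem 3, there is $t_1=t_1(k,q)$ such that, for every $P\in\mathcal R_k$ and $t\ge t_1$,*

$$P\Big\{\text{some }Q\in\mathcal R_k\text{ has }Z_t(Q)\ge e^{-t^c}\text{ and }d_{\lceil t^c\rceil}(Q^t,P^t)>t^{-c}\Big\}\le t^{-c}.$$

*Proof of Theorem 3.* Define

$$C_t=\Big\{Q\in\mathcal R_k:\ Q(X_{1:t})\ge\alpha(t+1)^{-D-2}\sup_{Q'\in\mathcal R_k}Q'(X_{1:t})\Big\},$$

$$H_t=\max\Big\{0\le H\le t:\ \sup_{Q\in C_t}d_H(Q^t,R_t)\le\tau\Big\}.\tag{7}$$

The set $C_t$ is nonempty, and its members give the record positive probability. Markov's inequality and (1) give $P\{P\notin C_t\}\le\alpha(t+1)^{-2}$. These bounds sum to less than $\alpha$. Every approval is accurate while $P\in C_t$, which proves safety.

For large $t$, every $Q\in C_t$ satisfies $Z_t(Q)\ge\alpha(t+1)^{-D-2}\ge e^{-t^c}$. Theorem 6 and the triangle inequality give (4). For (3), choose one $Q\in C_t$ for each record and announce $R_t=Q^t$. Outside the event in Theorem 6, its error at horizon $\lceil t^c\rceil$ is at most $t^{-c}$, which is at most $\tau-t^{-c}$ for large $t$. □

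The proof of Theorem 6 has three steps. Each pair of laws has a long range of scales over which no new direction becomes visible. In that range, a weak merging estimate iterates to a very strong one. Lemma 1 then makes the strong estimate simultaneous over the class.

### 4.1 A gap between visible scales

**Lemma 7.** *Let $V$ be a space of finite signed measures that has dimension at most $2k$ and contains a probability law. Let $\ell_0\ge2$ and $\ell_{j+1}\ge4\ell_j$ be integers. For some $0\le j<2k$, the scales $\ell=\ell_j$ and $N=\ell_{j+1}$ satisfy*

$$\|\mu\|_N\le2\ell\|\mu\|_\ell+\frac{5\ell}N\|\mu\|\qquad(\mu\in V).\tag{8}$$

*Proof.* Call a subspace of $V$ *$\ell$-invisible* if its members satisfy $\|\mu\|_\ell\le\|\mu\|/\ell$. Let $g(\ell)$ be the largest dimension of such a subspace. This function is nonincreasing. For $\ell\ge2$ it lies in $\{0,\dots,2k-1\}$, since an invisible subspace contains no probability law. Hence $g(\ell_j)=g(\ell_{j+1})$ for some $j<2k$. Let $U$ be $N$-invisible with this dimension.

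Write $\mu=\xi+\zeta$, where $\zeta$ is a point of $U$ nearest to $\mu$ in $\|\cdot\|$. Then $\|\zeta\|\le2\|\mu\|$. We claim that $\|\xi\|\le2\ell\|\xi\|_\ell$.

Suppose otherwise, so that $\xi\notin U$. Every $\eta=\xi+\zeta'$ with $\zeta'\in U$ has $\|\eta\|\ge\|\xi\|$ and $\|\zeta'\|\le2\|\eta\|$. Therefore

$$\|\eta\|_\ell\le\frac{\|\eta\|}{2\ell}+\frac{2\|\eta\|}N\le\frac{\|\eta\|}\ell .$$

The space $U+\mathbb R\xi$ is then $\ell$-invisible, contrary to $g(\ell)=\dim U$. This proves the claim, and

$$\|\mu\|_N\le\|\xi\|+\|\zeta\|_N\le2\ell\|\mu\|_\ell+(2\ell+1)\|\zeta\|_N .$$

The bound $\|\zeta\|_N\le2\|\mu\|/N$ gives (8). □

### 4.2 Exponential merging inside the gap

For a law $v$ and a word with $v(w)>0$, define a linear map on signed measures by

$$\Pi^v_w\mu=\frac{S_w\mu-\mu(w)v^w}{v(w)}.$$

For a probability law $u$, it gives the forecast difference weighted by the likelihood ratio:

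$$\Pi^v_wu=\frac{u(w)}{v(w)}(u^w-v^w).\tag{9}$$

The right side is read as zero when $u(w)=0$. Direct substitution, using $\Pi^{v^w}_yv^w=0$, gives

$$\Pi^v_{wy}=\Pi^{v^w}_y\,\Pi^v_w.\tag{10}$$

When the observations have law $v$, abbreviate $\Pi^v_{X_{1:n}}$ to $\Pi_n$. The next estimates need no rank assumption.

**Lemma 8.** *For every law $v$, signed measure $\mu$, and integers $n\ge0$ and $\ell,J\ge1$,*

$$\mathbb E_v\|\Pi_n\mu\|_\ell\le2\|\mu\|_{n+\ell},\qquad \mathbb E_v\|\Pi_n\mu\|\le2\|\mu\|,\tag{11}$$

$$\frac1J\sum_{i=1}^J\mathbb E_v\|\Pi_{i\ell}\mu\|_\ell^{1/2}\le\Big(\frac{32}J\Big)^{1/4}\|\mu\|_{(J+1)\ell}^{1/2}.\tag{12}$$

*Proof.* The first expectation in (11) is at most $\sum_{|w|=n}(\|S_w\mu\|_\ell+|\mu(w)|)\le2\|\mu\|_{n+\ell}$. Increasing $\ell$ gives the second bound.

For (12), first take a probability law $u$, and put $A_i=\sum_{|w|=i\ell}\sqrt{u(w)v(w)}$. The Cauchy–Schwarz inequality gives

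$$\|u^w-v^w\|_\ell^2\le8\Big(1-\sum_{|y|=\ell}\sqrt{u^w(y)v^w(y)}\Big).$$

By (9), Hölder's inequality, and $A_i\le1$,

$$\mathbb E_v\|\Pi_{i\ell}u\|_\ell^{1/2}=\sum_{|w|=i\ell}\sqrt{u(w)v(w)}\,\|u^w-v^w\|_\ell^{1/2}\le\{8(A_i-A_{i+1})\}^{1/4}.$$

The differences sum to at most one, so concavity bounds the average by $(8/J)^{1/4}$.

The left side of (12) depends only on the values of $\mu$ on words of length $(J+1)\ell$. On those words, write $\mu=c_+u_+-c_-u_-$, with probability laws $u_\pm$, coefficients $c_\pm\ge0$, and $c_++c_-=\|\mu\|_{(J+1)\ell}$. Subadditivity of the square root and $\sqrt{c_+}+\sqrt{c_-}\le\sqrt{2(c_++c_-)}$ finish the proof. □

**Lemma 9.** *Fix an integer $K\ge4$, and let $\ell$ be sufficiently large in terms of $K$. Suppose $V$ is invariant under every $S_w$ and satisfies (8) with $N=\ell^K$. Then all probability laws $u,v\in V$ satisfy*

$$\mathbb E_v\|\Pi_nu\|_\ell^{1/2}\le10\,\ell^{(1-K)/2}\qquad(n\ge\ell^4).$$

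*Proof.* Write $f(n)$ for the left side. Put $\epsilon=\sqrt{5/N}$ and $J=2048\ell^2$. For large $\ell$, $(J+1)\ell\le N$. Since $\Pi_nu\in V$, (8) and (11) give

$$\mathbb E_v\|\Pi_nu\|_N^{1/2}\le\sqrt{2\ell}\,\{f(n)+\epsilon\}.$$

Condition on $X_{1:n}=w$. By (10), Lemma 8 applies to the law $v^w$ and the fixed signed measure $\Pi_nu$. Take expectations, using $(32/J)^{1/4}=(8\ell)^{-1/2}$ in (12) and Jensen's inequality in (11). This gives

$$\frac1J\sum_{i=1}^Jf(n+i\ell)\le\frac{f(n)+\epsilon}2,\tag{13}$$

$$f(n+s)\le2\sqrt\ell\,\{f(n)+\epsilon\}\qquad(0\le s\le J\ell).\tag{14}$$

Start from $n_0=0$, where $f(0)\le\sqrt2$. Inequality (13) supplies dates $n_i<n_{i+1}\le n_i+J\ell$ with $f(n_i)\le2^{-i}\sqrt2+\epsilon$. For $n\ge\ell^4$, the last $n_i\le n$ has $i\ge\lfloor\ell/2048\rfloor$. By (14),

$$f(n)\le2\sqrt{2\ell}\;2^{-\lfloor\ell/2048\rfloor}+4\sqrt5\,\ell^{(1-K)/2}.$$

The first term is at most $\ell^{(1-K)/2}$ for large $\ell$, and $4\sqrt5<9$. □

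### 4.3 All candidates at once

*Proof of Theorem 6.* Put $K=21D$, so that $c=K^{-2k}$. Set $\ell_0=\lceil t^c\rceil$ and $\ell_{j+1}=\ell_j^K$. Throughout, $t$ is large in terms of $k$ and $q$. Since $\ell_{2k-1}^6=O(t^{6/K})$, we may assume $\ell_j^6\le t$ for all $j<2k$.

Let $\mathcal Q_j$ consist of the $Q\in\mathcal R_k$ for which $V(P)+V(Q)$ satisfies (8) at scales $\ell_j,\ell_{j+1}$. Lemma 7 shows that $\mathcal Q_0,\dots,\mathcal Q_{2k-1}$ cover $\mathcal R_k$. These sets do not depend on the record. Fix $j$, and put

$$\ell=\ell_j,\qquad L=\ell^4,\qquad s_i=t-iL\quad(0\le i\le7\ell).$$

*One starting date.* Let $s=s_i$ with $i\ge1$, and condition on $X_{1:s}$. Put $v=P^s$ and

$$\mathcal S=\{Q^s:Q\in\mathcal Q_j,\ Q(X_{1:s})>0\}\subseteq\mathcal R_k .$$

There is nothing to bound if $\mathcal S$ is empty. Form $\Pi_n$ from $v$ and the observations after date $s$. Define

$$\rho_n(\mu)=\frac{\mu(X_{s+1:s+n})}{v(X_{s+1:s+n})},\qquad \Phi_s(\mu)=\|\Pi_{t-s}\mu\|_\ell+|\rho_{t-s}(\mu)-\rho_L(\mu)|.$$

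If the first $n$ new letters form $w$ and the next letter is $y$, then

$$\rho_{n+1}(\mu)-\rho_n(\mu)=\frac{(\Pi_n\mu)(y)}{v^w(y)}.$$

Given $w$, the mean absolute increment is therefore at most $\|\Pi_n\mu\|_\ell$. For $u=Q^s\in\mathcal S$, both $u$ and $v$ lie in the invariant space $V(P)+V(Q)$. Jensen's inequality and Lemma 9 give

$$\mathbb E_v\Phi_s(u)^{1/2}\le\sum_{n=L}^{t-s}\mathbb E_v\|\Pi_nu\|_\ell^{1/2}\le70\,\ell^{5+(1-K)/2}.$$

*The supremum.* For each record, $\Phi_s$ is a seminorm. It depends only on words of length at most $7\ell^5+\ell\le\ell^6-1$. Lemma 1 supplies $u_1,\dots,u_I\in\mathcal S$, determined at date $s$, with $2I\le\ell^{6D}$ and

$$\sup_{u\in\mathcal S}\Phi_s(u)^{1/2}\le\sqrt2\sum_{i'=1}^I\Phi_s(u_{i'})^{1/2}.$$

By Markov's inequality, $\sup_{\mathcal S}\Phi_s$ exceeds $1/(4\ell)$ with probability at most $140\,\ell^{6D+6-K/2}$. Since $D\ge2$, we have $K/2\ge6D+9$. A union bound over the $7\ell$ starting dates shows that, except with probability $980\ell^{-2}$,

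$$\Phi_{s_i}(Q^{s_i})\le\frac1{4\ell}\quad\text{for all }1\le i\le7\ell\text{ and all }Q\in\mathcal Q_j\text{ with }Z_t(Q)>0.\tag{15}$$

By (1), except with probability $(t+1)^De^{-\ell}$, also

$$\sup_{Q\in\mathcal R_k}Z_{s_{7\ell}}(Q)\le e^\ell.\tag{16}$$

*Removing the likelihood weight.* Assume (15) and (16). Let $Q\in\mathcal Q_j$ have $Z_t(Q)\ge e^{-t^c}\ge e^{-\ell}$. The $7\ell$ ratios $Z_{s_{i-1}}(Q)/Z_{s_i}(Q)$ have product at least $e^{-2\ell}$. One of them is at least $e^{-2/7}>3/4$. At the corresponding starting date $s=s_i$, that ratio equals $\rho_L(Q^s)$. Inequality (15) gives $\rho_{t-s}(Q^s)\ge1/2$. By (9) and (15),

$$d_\ell(Q^t,P^t)=\frac{\|\Pi_{t-s}Q^s\|_\ell}{2\rho_{t-s}(Q^s)}\le\frac1{4\ell}\le t^{-c}.$$

The same bound holds at the horizon $\ell_0\le\ell$. Summing over $j$ bounds the exceptional probability by

$$2k\{980\,t^{-2c}+(t+1)^De^{-t^c}\},$$

which is at most $t^{-c}$ for large $t$. □

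## 5 Necessity: nested signals with unknown frequencies

The adverse law passes through $m$ stages of decreasing length and then emits only plus signs for a long time. Each stage carries a faint oscillation. An observer who knows the frequencies detects the stages in turn, and each detection narrows the search for the next. Without the frequencies, the record looks independent.

### 5.1 One signal

For $\omega\in[0,2\pi)^r$ and a word $w=((x_1,z_1),\dots,(x_n,z_n))$, put

$$\phi_s=\omega(z_1)+\dots+\omega(z_s),\qquad G_\omega(w)=\sum_{s=1}^nx_se^{\mathrm i\phi_s}.$$

Concatenation satisfies

$$G_\omega(wy)=G_\omega(w)+e^{\mathrm i\phi_n}G_\omega(y).\tag{17}$$

We have $|G_\omega|^2=n+2\sum_{s<s'}x_sx_{s'}\cos(\phi_s-\phi_{s'})$. Under $P_0$, given the marks, its mean is $n$. For a second vector $\omega'$ with phases $\phi'_s$, orthogonality of the sign products gives

$$\mathbb E_0\big[|G_\omega|^2|G_{\omega'}|^2\mid\text{marks}\big]=n^2-2n+\Big|\sum_se^{\mathrm i(\phi_s-\phi'_s)}\Big|^2+\Big|\sum_se^{\mathrm i(\phi_s+\phi'_s)}\Big|^2.\tag{18}$$

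This quantity is at most $3n^2$. For $\omega'=\omega$, it is at least $2n^2-2n$.

An *$(\ell,\omega)$-cell* is a random nonempty word with law

$$\ell^{-2}(1-1/\ell)^{|w|-1}P_0(w)\,|G_\omega(w)|^2.\tag{19}$$

Its length $\lambda$ has $\Pr\{\lambda=n\}=n\ell^{-2}(1-1/\ell)^{n-1}$, whatever the value of $\omega$. Consequently,

$$\mathbb E\lambda=2\ell-1,\qquad \mathbb E\lambda^2=O(\ell^2),\qquad \mathbb E\lambda^{-1}=\ell^{-1},\qquad \Pr\{\lambda\le x\}\le x^2/\ell^2,$$

and $\lambda/\ell$ converges in law to $\Gamma_2$. Given its length, the cell has density $|G_\omega|^2/\lambda$ with respect to $P_0$. This density has second moment at most three.

In the next two lemmas, $r$ is fixed, $\ell\to\infty$, and

$$\nu=\frac r{10}\log\ell,\qquad M=\lfloor\nu/2\rfloor.\tag{20}$$

**Lemma 10 (Unknown frequencies).** *Draw $\omega$ uniformly, and then concatenate $N\le2\nu$ independent $(\ell,\omega)$-cells. Given the cell lengths, consider the total-variation distance between the resulting word and a $P_0$-word of the same length. This distance tends to zero in probability, uniformly in $N$.*

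*Proof.* The second moment of the density is

$$\iint\prod_{i=1}^N\frac{\mathbb E_0[|G_\omega|^2|G_{\omega'}|^2]}{\lambda_i^2}\,d\omega\,d\omega',$$

where the $i$th factor uses words of length $\lambda_i$ and both integrals are normalized. Put $\psi_\pm=r^{-1}\sum_ze^{\mathrm i(\omega(z)\pm\omega'(z))}$. Independence of the marks gives

$$\mathbb E_0\Big|\sum_{s=1}^ne^{\mathrm i(\phi_s\pm\phi'_s)}\Big|^2=n+2\operatorname{Re}\sum_{s=1}^n\sum_{j=1}^{n-s}\psi_\pm^j\le n+\frac{4n}{|1-\psi_\pm|}.$$

If $|1-\psi_\pm|\ge\ell^{-1/2}$ for both signs, (18) bounds the $i$th factor by $1+8\sqrt\ell/\lambda_i$.

Otherwise, for one choice of sign, every $z$ satisfies $1-\cos(\omega(z)\pm\omega'(z))\le r\ell^{-1/2}$. Such pairs have measure $O(\ell^{-r/4})$, and on them the product is at most $3^{2\nu}\le\ell^{0.22r}$. The second moment is therefore at most

$$\exp\Big(8\sqrt\ell\sum_i\lambda_i^{-1}\Big)+O(\ell^{-0.03r}).$$

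The exponent has mean at most $16\nu/\sqrt\ell\to0$. The second moment tends to one in probability, and the Cauchy–Schwarz inequality proves the claim. □

Split a word of length $M\ell$ into $M$ blocks of length $\ell$. Let $Y_i$ be the value of $|G_\omega|^2/\ell$ on the $i$th block. Say that the word *passes* if $\sum_iY_i\ge1.01M$.

**Lemma 11 (Known frequencies).** *The following hold uniformly in $\omega$.*

*(a) For an absolute constant $\gamma>0$ and all large $\ell$, a $P_0$-word passes with probability at most $\ell^{-\gamma r}$.*

*(b) Concatenate infinitely many independent $(\ell,\omega)$-cells, and let $0\le o<\ell$. With probability tending to one, uniformly in $o$, the word at dates $(o,o+M\ell]$ passes and lies within the first $M$ cells.*

*Proof.* (a) Under $P_0$, the $Y_i$ are independent with mean one. Hoeffding's inequality for the real and imaginary parts gives $P_0\{Y_i\ge y\}\le4e^{-y/4}$. Bernstein's inequality bounds the passing probability by $e^{-\gamma'M}$ with $\gamma'>0$ absolute. Now use (20).

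(b) Condition on all lengths and marks. The cells remain independent, and each has a law invariant under reversal of all its signs. By (17), the sum $G_\omega$ over a block splits into independent symmetric terms, one for each cell that the block meets. For a piece of $y$ letters in a cell of length $\lambda$, the term has second absolute moment

$$\frac{\mathbb E_0[|G_\omega(\text{piece})|^4\mid\text{marks}]+y(\lambda-y)}\lambda\ge y+\frac{\max\{0,y^2-2y\}}\lambda .$$

Thus every $Y_i$ has conditional mean at least one. For large $\ell$, the mean is at least $1.3$ if the block lies inside a cell of length at most $3\ell$.

The Cauchy–Schwarz and Khintchine inequalities bound the fourth absolute moment of the same term by a constant times $y^2$. Independence and symmetry then bound the conditional second moment of $Y_i$ by an absolute constant.

Since $\Pr\{2\le\Gamma_2\le3\}>0.206$, the weak law of large numbers gives three properties with probability tending to one:

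- The first $M$ cells cover the dates up to $(M+1)\ell$.
- The first $\lfloor M/4\rfloor$ cells end by date $M\ell$.
- At least $M/20$ of those $\lfloor M/4\rfloor$ cells have length in $[2\ell,3\ell]$.

Each cell of the last kind contains a whole block. The conditional mean of $\sum_iY_i$ is then at least $1.015M$. Two blocks that meet no common cell are conditionally independent. The conditional variance is therefore at most a constant times $\sum_{i\le M}(\lambda_i/\ell+2)^2$, which has mean $O(M)$. Chebyshev's inequality finishes the proof. □

### 5.2 A stationary law of bounded rank

Put $a=\gamma/12$ and $\theta=(1+\gamma r/4)^{-1}$. Since $r\ge q/3$, the number $\beta$ in Theorem 4 is at least $3\theta^m$. Fix $\beta'$ with $2\theta^m<\beta'<\beta$. For large $n$, set

$$\ell_j=\lceil n^{\theta^j}\rceil\quad(0\le j\le m),\qquad h=2\lceil n^{\beta'}\rceil,\qquad u=\lceil\beta'\log_2n\rceil .$$

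Define $\nu_j$ and $M_j$ from $\ell_j$ by (20). Geometric variables below take values in $\{1,2,\dots\}$. Given $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$, repeat the following cycle independently.

- Stage $0$ emits a geometric number of $P_0$-letters, with mean $n$.
- Stage $j$, for $1\le j\le m$, emits $N_j$ independent $(\ell_j,\omega_j)$-cells. The count $N_j$ is a sum of $b$ independent geometric variables, each with mean $\nu_j/b$.
- Stage $m+1$ emits a geometric number of letters, with mean $n/\log n$. Their signs are plus, and their marks are independent and uniform.

Let $Q_{\boldsymbol\omega}$ be the stationary version of this process.

**Lemma 12.** *The law $Q_{\boldsymbol\omega}$ is ergodic and has rank at most $4mb+4$.*

*Proof.* The process is driven by a Markov chain on $mb+2$ modes, one for each geometric count, with transition matrix $\pi$. Mode $i$ emits a word with law $F_i$, which is a cell or a single letter. The mode, the current word, and the position in that word form an irreducible positive recurrent chain. This gives the stationary version and its ergodicity.

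Let $W_i$ be the span of the functions $y\mapsto F_i(wy)$. For a single-letter mode, $\dim W_i\le2$. For a cell, (17) and (19) place $W_i$ in the span of the four functions obtained by multiplying $(1-1/\ell)^{|y|}P_0(y)$ by

$$1,\qquad \operatorname{Re}G_\omega(y),\qquad \operatorname{Im}G_\omega(y),\qquad |G_\omega(y)|^2 .$$

Let $\mu_i$ be the law of the output after a completed word of mode $i$, and let $y\mu_i$ be that law with the prefix $y$ attached. For $F\in W_i$, put $F\star\mu_i=\sum_{y\ne\emptyset}F(y)\,y\mu_i$. The sum converges absolutely. For each letter $x$,

$$S_x(F\star\mu_i)=F(x)\mu_i+F(x\,\cdot)\star\mu_i,\qquad \mu_i=\sum_{i'}\pi(i,i')\,F_{i'}\star\mu_{i'}.$$

The measures $F\star\mu_i$ therefore span an invariant space of dimension at most $4mb+4$. It contains each $\mu_i$ and all its time shifts. The law $Q_{\boldsymbol\omega}$ is their Cesàro limit on cylinders, and a finite-dimensional space is closed under such limits. Hence that space contains $V(Q_{\boldsymbol\omega})$. □

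### 5.3 Similar records and separated forecasts

All estimates in this subsection are uniform in $\boldsymbol\omega$ as $n\to\infty$. Stages $1,\dots,m+1$ have total mean length $o(n)$. The first date therefore lies in stage $0$ with probability $1-o(1)$. Given this event, the process starts a fresh cycle, by the memoryless property. We absorb its complement into the error terms.

The *schedule* consists of the counts and lengths in the first cycle. Its law does not depend on $\boldsymbol\omega$. Let $T_j$ be the last date before stage $j$, with $T_0=0$, and put $T=T_{m+1}$. Define

$$\mathcal G=\{\nu_j/2\le N_j\le2\nu_j\text{ for }1\le j\le m\}.$$

Since $N_j/\nu_j$ converges in law to $\Gamma_b/b$, we have $\Pr(\mathcal G)\to p_b^m$. In the next statement, $Q^T_{\boldsymbol\omega}$ means $Q^t_{\boldsymbol\omega}$ evaluated at $t=T$. It is conditioned on the record alone.

**Lemma 13.** *Outside an event of probability $o(1)$, the event $\mathcal G$ implies*

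$$d_h(Q^T_{\boldsymbol\omega},P_0)>2\tau\qquad\text{and}\qquad d_1(Q^{T+u}_{\boldsymbol\omega},P_0)>2\tau .$$

*Proof.* With probability $1-o(1)$, the schedule has three properties. Each stage $j\le m$ has at most $\ell_j\log^2n$ letters. Each cell of stage $j$ has at least $\ell_j/\log n$ letters. Stage $m+1$ has at least $3h$ letters. We restrict attention to such schedules.

Consider an interval that ends by date $T$ and meets at most two cells. Given the schedule, its letters have a density with respect to $P_0$ whose second moment is at most nine. An event on that interval with $P_0$-probability $x$ therefore has conditional probability at most $3\sqrt x$.

A *$j$-window* is an interval $(i\ell_j,(i+M_j)\ell_j]$, tested with parameters $\ell_j,\omega_j$. The following hold with probability $1-o(1)$.

(i) No $j$-window inside stage $j-1$ passes. There are $O(\ell_j^{\gamma r/4}\log^2n)$ such windows. Each meets at most two cells, and passes with probability at most $3\ell_j^{-\gamma r/2}$ by Lemma 11(a).

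(ii) Stage $m$ contains no run of $u$ plus signs. The union bound is $3\ell_m2^{-u/2}\log^2n$, which vanishes because $\beta'>2\theta^m$.

(iii) No run of $\lceil\log^2n\rceil$ plus signs ends by date $T$. The same union bound applies to $O(n\log^2n)$ positions.

(iv) On $\mathcal G$, the first $j$-window after date $T_j$ lies inside stage $j$ and passes. This follows from Lemma 11(b) and $M_j\le N_j$.

Now define stopping times of the record. Put $\sigma_0=0$, and let $\sigma_j$ be the end of the first passing $j$-window contained in $(\sigma_{j-1},\infty)$. Put $\sigma=\sigma_m$ if no run of $\lceil\log^2n\rceil$ plus signs ends before $\sigma_m$, and $\sigma=\infty$ otherwise. Let $\sigma'$ be the end of the first run of $u$ plus signs contained in $(\sigma,\infty)$.

Property (i) gives $\sigma_j>T_j$ for $j\ge1$, by induction. If $\sigma<\infty$, then $T_m<\sigma\le T+\lceil\log^2n\rceil$, and (ii) gives

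$$T<\sigma'\le\max\{\sigma,T\}+u\le\sigma+h/2.\tag{21}$$

Also $\sigma+2h\le T+3h$. The event

$$E=\{\sigma=\infty\}\cup\{\sigma'\le\sigma+h/2\text{ and every sign in }(\sigma',\sigma+2h]\text{ is plus}\}$$

therefore has probability $1-o(1)$. Doob's maximal inequality gives

$$\inf_tQ_{\boldsymbol\omega}(E\mid X_{1:t})\longrightarrow1\quad\text{in probability}.\tag{22}$$

On $\mathcal G$, property (iv) gives $\sigma_j\le T_{j+1}$ by induction. With (iii), this yields $\sigma\le T$.

At date $t=T$, the record then shows that $\sigma\le t\le\sigma+h$, by (21). On continuations of this record, $E$ forces plus signs throughout $(t+h/2,t+h]$. That event has $P_0$-probability $2^{-h/2}$. By (22), the first distance in the lemma is $1-o(1)$.

At date $t=T+u$, the record shows that $\sigma'\le t<\sigma+2h$. Now $E$ forces the next sign to be plus, so the second distance is at least $1/2-o(1)$. Both distances exceed $2\tau$. □

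*Proof of Theorem 4.* Define events of the record and seed by

$$A_t=\{H_t\ge h,\ d_h(P_0,R_t)\le\tau\},\qquad A'_t=\{H_t\ge1,\ d_1(P_0,R_t)\le\tau\}.$$

Let $B_t$ be the event that the signs at dates $t+1,\dots,t+u$ are all plus.

When the conclusions of Lemma 13 hold, each of $A_T$ and $A'_{T+u}$ implies an approval that is inaccurate for $Q_{\boldsymbol\omega}$. By Lemma 12 and safety, both $\mathcal G\cap A_T$ and $\mathcal G\cap A'_{T+u}$ have probability at most $\alpha+o(1)$.

*Transfer.* Average over independent uniform $\omega_1,\dots,\omega_m$. Given the schedule, the stages are independent. On $\mathcal G$, Lemma 10 replaces the law of $X_{1:T}$ by $P_0$ at an expected total-variation cost $o(1)$. Hence

$$\sum_t\Pr(\mathcal G,T=t)\,P_0(A_t)\le\alpha+o(1),\qquad \sum_t\Pr(\mathcal G,T=t)\,P_0(A'_{t+u}\mid B_t)\le\alpha+o(1).$$

The length $T_1$ is geometric with mean $n$ and is independent of $(\mathcal G,T-T_1)$. Moreover, $T-T_1<n/\log n$ with probability $1-o(1)$. Since $(1-1/n)^{n-1}\ge1/e$,

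$$\Pr(\mathcal G,T=t)\ge\frac{p_b^m-o(1)}{en}\qquad(n/\log n\le t\le n).$$

It follows that

$$\frac1n\sum_{t\le n}P_0(A_t)\le e\alpha p_b^{-m}+o(1),\qquad \frac1n\sum_{t\le n}P_0(A'_{t+u}\mid B_t)\le e\alpha p_b^{-m}+o(1).\tag{23}$$

*Horizons.* Safety under $P_0$ gives $P_0\{H_t\ge h\}\le P_0(A_t)+\alpha$. For large $n$, every $t\ge n/\log n$ has $t^\beta\ge h$. The first bound in (23) proves (5).

*Abstentions.* Let $T^*$ be the date of the first approval that is inaccurate for $P_0$. The event $\{T^*\le t\}$ is independent of $B_t$ and has probability at most $\alpha$. Therefore

$$P_0(H_{t+u}\ge1\mid B_t)\le P_0(A'_{t+u}\mid B_t)+\alpha+2^uP_0\{t<T^*\le t+u\}.$$

The last term has average at most $u2^u/n\to0$ over $t\le n$. The second bound in (23) and $P_0(B_t)=2^{-u}$ give

$$\sum_{t\le n}P_0\{H_t=0\}\ge\{1-\alpha'-o(1)\}\,n2^{-u}-u .$$

Since $2^u\le2n^{\beta'}$ and $\beta'<\beta$, this proves (6). □

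## 6 Related work and limits

Mesawi (2026) supplies the safety criterion and the form of the rule (7), with a likelihood mixture in place of the maximum. The sufficient condition in that paper concerns countable, pairwise singular classes whose distant members approach one reference law uniformly over histories. Hidden Markov classes have none of this structure. The paper also uses a second-moment comparison over unknown lags, which Lemma 10 follows with unknown frequencies. Its constant-bias family consists of finite-rank laws of unbounded rank, so its obstruction shows why a rank bound is needed here.

That paper asks for almost-sure expansion along all dates. Two hidden states already rule this out.

**Proposition 14.** *Let $\tau<1/4$. Suppose a procedure is safe on the two-state hidden Markov laws and $d_1(P_0,R_t)\to0$ almost surely under $P_0$. Then $P_0\{H_t=0\text{ infinitely often}\}>0$.*

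*Proof.* Let $Q$ start in a state that emits $P_0$-letters. After each letter, it moves with probability $\varepsilon\le1/2$ to an absorbing state that emits plus signs with uniform marks. Let $O_t$ be the conditional odds that the next letter comes from the absorbing state. Then

$$O_0=0,\qquad O_{t+1}\le4O_t+2\varepsilon,\qquad \frac{Q(X_{1:t})}{P_0(X_{1:t})}=(1-\varepsilon)^t(1+O_t).$$

Choose $B>0$ with $B/(1+B)>4\tau$, and let $\sigma$ be the first date with $O_t\ge B$. It is finite $Q$-almost surely, and $\sigma\ge\log_4(B/\varepsilon)$. At that date, $d_1(Q^\sigma,P_0)>2\tau$ and the likelihood ratio is at most $4B+2$.

By safety, the event that $\sigma<\infty$ and either $H_\sigma=0$ or $d_1(P_0,R_\sigma)>\tau$ has $Q$-probability at least $1-\alpha$. Its $P_0$-probability is at least $(1-\alpha)/(4B+2)$. Let $\varepsilon\to0$ and use the convergence premise. □

One-step safety with few abstentions is the "knows what it knows" objective of Li et al. (2011). For sequence prediction with $N$ candidate laws, Lattimore et al. (2013) obtain $O(N\tau^{-2}\log(N/\alpha))$ abstentions from likelihood confidence sets. A discretization of a hidden Markov class that approximates records of length $n$ generally has far more than $n$ members, so this bound does not yield Theorem 3. Santhanam et al. (2022) and Wu and Santhanam (2021) study data-derived guarantees that become permanent after a stopping date, and characterize them for iid classes.

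Sharan et al. (2018) and Han et al. (2024) bound expected prediction error for hidden Markov laws without mixing assumptions. The latter obtain the optimal one-step relative-entropy risk, of order $\log n/n$ for stationary models of fixed size. Such bounds do not identify the exceptional dates. The comparison between (2) and Theorem 4 shows how much that identification can cost. Hsu et al. (2012) estimate conditional probabilities under spectral conditions, and Douc et al. (2011) prove consistency of maximum likelihood under ergodicity assumptions. Theorem 6 instead controls the current forecast of every approximate maximizer, uniformly over the true law.

Several ingredients are established ideas. The basis in Lemma 1 is a barycentric spanner (Awerbuch and Kleinberg, 2008); Liu and Moitra (2024) use such spanners for the conditional futures of one low-rank law. The telescoping of affinities in Lemma 8 is the usual Hellinger argument, also used by Lattimore et al. (2013). Studying filter merging through products of linear maps follows Atar and Zeitouni (1997). Lemma 7 uses the scale pigeonhole familiar from regularity lemmas. The ability of finite-rank laws to carry rotations is known from the probability clock and its predecessors; see Jaeger (2000) and Fanizza et al. (2022).

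**Open problems.** The cells in Section 5 use rotations through arbitrary angles, and the proof does not realize them with boundedly many classical states. The first question is whether hidden Markov laws permit safe horizons $t^{1-o(1)}$ at almost every date. The second is whether the logarithm of the reciprocal exponent has order $k$ or $k\log k$ for a fixed alphabet; Corollary 5(a) determines it only up to logarithmic factors. The third is whether a rule with the guarantee (3) can be implemented in polynomial time on $\mathcal R_k$ for fixed $k$ and $q$.

## References

Albaraa Mesawi. "Safe Expanding Forecast Horizons: An Exact Stationary Lag Criterion with Expansion Bounds." Preprint (22 October 2026).

Tor Lattimore, Marcus Hutter, and Peter Sunehag. "Concentration and Confidence for Discrete Bayesian Sequence Predictors." *Algorithmic Learning Theory* (2013). arXiv:1307.0127.

Lihong Li, Michael L. Littman, Thomas J. Walsh, and Alexander L. Strehl. "Knows What It Knows: A Framework for Self-Aware Learning." *Machine Learning* 82(3) (2011): 399–443.

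Narayana Santhanam, Venkatachalam Anantharam, and Wojciech Szpankowski. "Data-Derived Weak Universal Consistency." *Journal of Machine Learning Research* 23(27) (2022): 1–55.

Changlong Wu and Narayana Santhanam. "Prediction with Finitely Many Errors Almost Surely." *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*, PMLR 130 (2021): 3223–3231.

Yanjun Han, Tianze Jiang, and Yihong Wu. "Prediction from Compression for Models with Infinite Memory, with Applications to Hidden Markov and Renewal Processes." arXiv:2404.15454 (2024).

Vatsal Sharan, Sham Kakade, Percy Liang, and Gregory Valiant. "Prediction with a Short Memory." *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018).

Daniel Hsu, Sham M. Kakade, and Tong Zhang. "A Spectral Algorithm for Learning Hidden Markov Models." *Journal of Computer and System Sciences* 78(5) (2012): 1460–1480.

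Randal Douc, Eric Moulines, Jimmy Olsson, and Ramon van Handel. "Consistency of the Maximum Likelihood Estimator for General Hidden Markov Models." *Annals of Statistics* 39(1) (2011): 474–513.

Rami Atar and Ofer Zeitouni. "Lyapunov Exponents for Finite State Nonlinear Filtering." *SIAM Journal on Control and Optimization* 35(1) (1997): 36–55.

Baruch Awerbuch and Robert Kleinberg. "Online Linear Optimization and Adaptive Routing." *Journal of Computer and System Sciences* 74(1) (2008): 97–114.

Allen Liu and Ankur Moitra. "Model Stealing for Any Low-Rank Language Model." arXiv:2411.07536 (2024).

Herbert Jaeger. "Observable Operator Models for Discrete Stochastic Time Series." *Neural Computation* 12(6) (2000): 1371–1398.

Marco Fanizza, Josep Lumbreras, and Andreas Winter. "Quantum Theory in Finite Dimension Cannot Explain Every General Process with Finite Memory." arXiv:2209.11225 (2022).

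Yuri M. Shtarkov. "Universal Sequential Coding of Single Messages." *Problems of Information Transmission* 23(3) (1987): 175–186.
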